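# Iterative proportional fitting by nested propagation trees: the optimal exponent of an on-line cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast propagation trees of Badsberg and Malvestuto (Comput. Statist. Data Anal. 37 (2001) 297) can need a number of operations quadratic in $N$ for one cycle of iterative proportional fitting, where $N$ is the total size of the given marginal tables and of the tables of an acyclic cover. We introduce *nested propagation trees* and prove that, for a suitable order of the marginals, a cycle can always be carried out exactly with $O(N^{\kappa}\log^5N)$ arithmetic operations and $O(N)$ stored table entries. Here $\kappa=1.1631\ldots$ solves $h(1/\kappa)=\log_2(3/2)$, with $h$ the binary entropy function. Whatever the order, this exponent is the best possible in the worst case among *on-line* algebraic implementations. These produce each current marginal before reading its target, and accept any positive starting distribution in the log–linear model and any positive targets, consistent or not.

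*Keywords:* Acyclic hypergraph; Algebraic complexity; Branching process; Iterative proportional fitting procedure; Propagation tree

## 1. Introduction

Maximum-entropy extensions of discrete distributions and maximum-likelihood estimates in hierarchical log–linear models are usually computed by the iterative proportional fitting (IPF) procedure (Deming and Stephan, 1940; Csiszár, 1975). Each cycle of the procedure rescales a joint distribution once for each of $n$ given marginals, whose variable sets form a hypergraph $\boldsymbol H$. To avoid storing the joint table, Jiroušek and Přeučil (1995) keep only its marginals on an acyclic cover $\boldsymbol K$ of $\boldsymbol H$. Badsberg and Malvestuto (2001) implemented this method by Markovian propagation trees and by fast propagation trees. Their main result (Theorem 2) says that the second implementation is correct and never slower than the first. Both rescale every stored table at every step. If $N$ is the total size of the tables on $\boldsymbol H$ and $\boldsymbol K$, a cycle may therefore cost of the order of $N^2$ operations.

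Teh and Welling (2003) interleave fitting with message passing along a junction tree, so that a cycle needs only one tour of the tree; see also Haasler et al. (2021). Each fit and each message still costs a pass over a table of $\boldsymbol K$. Xu et al. (2016) share such passes by splitting the marginals into blocks, chosen by simulated annealing, and fitting each block on a smaller table. These two methods are the closest to ours. Example 1 below shows that the first can need $N^{1.72}$ operations per cycle, and the second $N^{1.22}$ even with the best partition. Other accelerations solve different problems. Endo and Takemura (2009) change the sequence of approximations. Pasteris (2013) obtains many marginals of a table of binary variables in nearly linear time, but the table is fixed, whereas IPF changes it after each marginal.

We prove that, for every $\boldsymbol H$ and $\boldsymbol K$, the marginals can be ordered so that an exact IPF cycle takes
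$$O(N\,W^{\kappa-1}\log^5W)$$
arithmetic operations. Here $W\le N$ is the size of the largest table on $\boldsymbol K$, and $\kappa=1.1631\ldots$. The number of stored table entries remains linear in $N$. We then construct hypergraphs on which every on-line implementation needs $\Omega(N^\kappa/\log^2N)$ operations, for every order. "On-line" means that each marginal is produced before its target is read, for arbitrary positive targets and an arbitrary positive starting distribution in the model. Such an implementation may use all four arithmetic operations and need not be based on tables or trees. Both bounds are proved more generally, with a smaller exponent $\kappa_d$, when each variable has at least $d$ values.

Three ideas come from elsewhere. The tour of the junction tree is that of Teh and Welling (2003). Inside each table we use a nearly critical branching process, a device employed in set similarity search (Christiani and Pagh, 2017; Ahle and Knudsen, 2020); our survival estimate is an elementary form of a bound of Lyons (1992). The lower bound counts algebraically independent parameters, as in the theory of evaluation with preconditioning (Winograd, 1970; Bürgisser et al., 1997, Chapter 5). Frandsen et al. (2001) give related bounds for dynamic problems.

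Section 2 fixes the notation. Section 3 describes nested propagation trees and their propagation algorithm. Section 4 constructs trees of small cost, and Section 5 proves the lower bound. Section 6 concludes.

## 2. Background

### 2.1. Hypergraphs

A *hypergraph* $\boldsymbol H$ is a finite family of distinct nonempty finite sets, its *edges*. Their union $V$ is its vertex set. The hypergraph is *reduced* if no edge contains another. A hypergraph $\boldsymbol K$ on $V$ is a *cover* of $\boldsymbol H$ if each edge of $\boldsymbol H$ lies in an edge of $\boldsymbol K$.

A tree whose nodes are labelled by subsets of $V$ has the *junction property* if, for each $a\in V$, the nodes whose labels contain $a$ form a subtree. If an arc is removed from such a tree, the vertices occurring on both sides are exactly those common to the labels of its two ends. A hypergraph is *acyclic* if its edges can be arranged as the nodes of a tree with the junction property, called a *junction tree*. In an acyclic hypergraph, a set of vertices every two of which share an edge is contained in an edge (Lauritzen, 1996).

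### 2.2. Probabilistic databases

The vertices are random variables with finitely many values. We fix an integer $d\ge2$ such that every variable has at least $d$ values; after constant variables are dropped, $d=2$ is always admissible. Constants in asymptotic notation depend only on $d$.

The *size* $\|X\|$ of $X\subseteq V$ is its number of states, with $\|\emptyset\|=1$. The size of a family of sets is the sum of the sizes of its members. A function *on* $X$ is a table indexed by the states of $X$, and $f^{\downarrow Y}$ is the marginal of $f$ on $Y\subseteq X$. A quotient of tables is taken to be zero wherever the denominator is zero.

A *probabilistic database* with scheme $\boldsymbol H$ gives a probability distribution $p_E$ on each edge $E$. It is *consistent* if these are the marginals of one distribution on $V$. Given an ordering $E_1,\dots,E_n$ of the edges and a starting distribution $P_0$, the IPF procedure sets
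$$P_t=P_{t-1}\,\frac{p_{E_i}}{P_{t-1}^{\downarrow E_i}},\qquad i\equiv t \pmod n. \tag{1}$$
A *cycle* is one pass through $E_1,\dots,E_n$. If the database is consistent and $P_0$ is uniform, then for every ordering $P_t$ converges to the maximum-entropy extension of the database (Csiszár, 1975).

An acyclic cover $\boldsymbol K$ of $\boldsymbol H$ is given, and we put
$$N=\|\boldsymbol H\|+\|\boldsymbol K\|,\qquad W=\max_{A\in\boldsymbol K}\|A\|.$$
We allow any $P_0$ that is a product of nonnegative functions on edges of $\boldsymbol K$, supplied through its marginals on those edges. Every $P_t$ is then such a product too.

As in Badsberg and Malvestuto (2001), an addition, a multiplication and a division take $\alpha$, $\mu$ and $\delta$ time units. Their fast propagation (FP) algorithm performs $\|\boldsymbol K\|$ multiplications per step, and so $n\|\boldsymbol K\|$ per cycle. This is $\Theta(N^2)$ when $\boldsymbol H$ is a polygon of binary variables and $\boldsymbol K$ is a triangulation of it.

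Logarithms are to base 2 unless marked otherwise, and $h(x)=-x\log x-(1-x)\log(1-x)$. We write $\kappa=\kappa_d$ for the unique solution in $(1,2)$ of
$$h(1/\kappa)=\log(1+1/d). \tag{2}$$
Numerically, $\kappa_2=1.1631\ldots$, $\kappa_3=1.091\ldots$ and $\kappa_4=1.062\ldots$.

## 3. Nested propagation trees

Let $\boldsymbol F$ be a family of subsets of a set $A$ of variables; the empty set may be a member. A *nesting* of $\boldsymbol F$ in $A$ is a labelled rooted tree such that

- the root has label $A$;
- the label of every other node is contained in the label of its parent;
- every member of $\boldsymbol F$ is the label of some node.

The *cost* of an arc is the size of the larger of its two labels. The cost $c(\mathscr T)$ of a tree $\mathscr T$ is the sum of the costs of its arcs. The *flat* nesting makes every member of $\boldsymbol F$ other than $A$ a child of the root.

A nesting can be simplified without raising its cost. Mark the root and one node for each member of $\boldsymbol F$. Then repeatedly delete unmarked leaves, bypass unmarked nodes with a single child, and contract arcs whose labels are equal. The result has at most $2|\boldsymbol F|+1$ nodes, and its labels decrease strictly away from the root.

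Our implementation has three phases.

*Initial phase.* Root a junction tree of $\boldsymbol K$, and assign each edge of $\boldsymbol H$ to an edge of $\boldsymbol K$ that contains it. For $A\in\boldsymbol K$, let $\boldsymbol F_A$ consist of the edges assigned to $A$ and of the sets $A\cap C$, where $C$ runs over the children of $A$. Since $\|A\cap C\|\le\|C\|$,
$$\sum_{A\in\boldsymbol K}\bigl(\|A\|+\|\boldsymbol F_A\|\bigr)\le2N. \tag{3}$$

Choose a simplified nesting $\mathscr T_A$ of $\boldsymbol F_A$ in $A$. For each child $C$ of $A$, make the root of $\mathscr T_C$ a child of a node of $\mathscr T_A$ labelled $A\cap C$. We call the resulting tree $\mathscr N$ a *nested propagation tree*, and we call the roots of the nestings its $\boldsymbol K$*-nodes*. Adjacent labels are comparable by inclusion, and
$$c(\mathscr N)\le\|\boldsymbol K\|+\sum_{A\in\boldsymbol K}c(\mathscr T_A). \tag{4}$$

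The tree $\mathscr N$ has the junction property. Indeed, for $a\in A$ the nodes of $\mathscr T_A$ containing $a$ form a subtree that includes the root. If $a$ also belongs to a child $C$, this subtree is joined to the corresponding subtree of $\mathscr T_C$ through the node $A\cap C$. The junction property of the tree of $\boldsymbol K$ does the rest.

For each edge $E$ assigned to $A$, fix a node of $\mathscr T_A$ labelled $E$ and call it the *home* of $E$. Fix a depth-first tour of $\mathscr N$ that starts and ends at the root. Order the edges of $\boldsymbol H$ by the first visits to their homes.

*Iterative phase.* A node $u$ with label $X_u$ carries a table $q_u$ on $X_u$. Initially only the $\boldsymbol K$-nodes have tables, namely the marginals of $P_0$. One cycle is performed by the following algorithm, in which Case 2 is the usual absorption rule for junction trees (Lauritzen and Spiegelhalter, 1988).

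**Nested propagation (NP) algorithm**

Follow the tour, applying these two rules.

*Move.* On passing from a node $u$ to a neighbour $v$:

- *Case 1:* if $X_v\subseteq X_u$, set $q_v:=q_u^{\downarrow X_v}$;
- *Case 2:* if $X_u\subsetneq X_v$, set $q_v:=q_v\cdot\bigl(q_u/q_v^{\downarrow X_u}\bigr)$.

*Fit.* The first time in the cycle that the tour stands at the home $u$ of an edge $E$, replace each nonzero entry of $q_u$ by the corresponding entry of $p_E$.

*Final phase.* After the last cycle, make one more tour without fitting. By the next theorem, the $\boldsymbol K$-nodes then hold the marginals of the last approximation.

**Theorem 1.** *Whenever the NP algorithm stands at a node $u$ after $t$ fits, $q_u=P_t^{\downarrow X_u}$. The arithmetic of one cycle takes at most $(2\alpha+\mu+\delta)\,c(\mathscr N)$ time units, and only $O(N)$ table entries need be stored at any time.*

**Proof.** We prove the first assertion by induction on the number of moves and fits. It holds at the start. It is preserved by a fit, because of (1), and by a move in Case 1.

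Consider a move in Case 2. The node $v$ is either a $\boldsymbol K$-node or the parent of $u$ in a nesting, so it already has a table. This table is $P_\tau^{\downarrow X_v}$, where $\tau$ is the number of fits made when the tour last left $v$, and $\tau=0$ if $v$ has never been visited. All later fits were made on the side of the arc $uv$ that contains $u$.

Let $V'$ and $V''$ be the unions of the labels on the sides of $u$ and of $v$. The junction property gives $V'\cap V''=X_u$. Since $P_\tau$ is a product of nonnegative functions on labels, we can write $P_\tau=\varphi\psi$ with $\varphi\ge0$ on $V'$ and $\psi\ge0$ on $V''$. Moreover $P_t=\varphi g\psi$ for some function $g$ on $V'$. Hence
$$P_\tau^{\downarrow X_v}=\varphi^{\downarrow X_u}\,\psi^{\downarrow X_v},\qquad P_t^{\downarrow X_v}=(\varphi g)^{\downarrow X_u}\,\psi^{\downarrow X_v}.$$
The function $(\varphi g)^{\downarrow X_u}$ vanishes wherever $\varphi^{\downarrow X_u}$ does. So $P_t^{\downarrow X_v}=\gamma q_v$ for a function $\gamma$ on $X_u$. Marginalising and using the inductive hypothesis at $u$, we get $q_u=\gamma q_v^{\downarrow X_u}$. Where $q_v^{\downarrow X_u}>0$, the quotient in Case 2 therefore equals $\gamma$. Elsewhere both the new table and $P_t^{\downarrow X_v}$ vanish. This completes the induction.

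An arc whose larger label is $Y$ is crossed twice per cycle. One crossing takes at most $\|Y\|$ additions. The other takes at most $\|Y\|$ operations of each of the three kinds. This gives the time bound.

The old table of the node being entered is read only in Case 2. It therefore suffices to keep the tables of the $\boldsymbol K$-nodes and those on the path from the root to the current node. Inside $\mathscr T_A$, sizes along this path at least halve at each arc, so they sum to at most $2\|A\|$. Together with the database and the working tables of one move, this makes $O(N)$ entries. □

With flat nestings, the NP algorithm is essentially the schedule of Teh and Welling (2003). A partition into blocks, as in Xu et al. (2016), corresponds to nestings of height two. Neither reaches the exponent $\kappa_2$.

**Example 1.** Let $V$ consist of $k$ binary variables, and let $\boldsymbol H$ consist of all $n=\binom kr$ subsets with $r$ elements, where $2\le r<k$. Every acyclic cover has $V$ as an edge, so we take $\boldsymbol K=\{V\}$. The flat nesting costs $n2^k$, which is also the number of multiplications in a cycle of the FP algorithm.

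Now take any nesting of height at most two. Suppose that a child of the root has label $Y$, and that $j$ edges have their homes at or below it. If $|Y|\le k/2$, then $j\le2^{k/2}$, so the arc from the root alone costs $2^k\ge j2^{k/2}$. Otherwise the arc entering each of the $j$ homes costs at least $2^{k/2}$. The whole nesting therefore costs at least $n2^{k/2}$.

For $k=5r$ we have $n=2^{(h(1/5)-o(1))k}$, where $h(1/5)=0.7219\ldots$. Since $h(1/5)+1/5<1$, we also have $N=\Theta(2^k)$. For large $k$, the two costs exceed $N^{1.72}$ and $N^{1.22}$ respectively.

When the members of $\boldsymbol F$ have few variables, a deterministic recursion already gives a cheap nesting. For singletons it resembles the dimension trees of tensor computation (Kaya and Uçar, 2018).

**Lemma 1.** *If each member of $\boldsymbol F$ has at most $r$ variables, then $\boldsymbol F$ has a nesting in $A$ of cost at most $(3\cdot2^r-2)\|A\|$.*

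**Proof.** We prove the bound under a weaker hypothesis: for some $B\subseteq A$, every $X\in\boldsymbol F$ contains $B$ and satisfies $|X\setminus B|\le r$. We use induction on $|A\setminus B|$. If $r=0$ or $A=B$, then $\boldsymbol F\subseteq\{B\}$, and at most one arc is needed.

Otherwise choose $a\in A\setminus B$. Nest the members containing $a$ in $A$, using $B\cup\{a\}$ and $r-1$. Nest the other members in $A\setminus\{a\}$, using $B$ and $r$, and hang this second tree from the root of the first. The cost divided by $\|A\|$ is at most
$$(3\cdot2^{r-1}-2)+\tfrac12(3\cdot2^r-2)+1=3\cdot2^r-2.\qquad\square$$

**Example 1** (*continued*). For the model of all two-factor interactions, Lemma 1 lowers the cost from $\binom k22^k$ to at most $10\cdot2^k$.

## 4. Branching propagation trees

Lemma 1 does not suffice in general, because the sets $A\cap C$ can be large even when the edges of $\boldsymbol H$ are small. We now construct nestings for arbitrary families.

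For integers $0\le r\le s\le k$, put
$$\rho(r,s)=\binom kr\Big/\binom sr,\qquad \Phi(k)=\max_{0\le r\le s\le k}d^{\,s}\min\{d^{\,k-r},\rho(r,s)\}.$$
To see where these quantities come from, take $k$ variables with $d$ values each. A family of $r$-subsets of total size $d^k$ has $d^{k-r}$ members. A random $s$-subset, whose table has $d^s$ entries, contains a given member with probability $1/\rho(r,s)$.

**Lemma 2.** *For all $k\ge1$, $\Phi(k)\le(2k+1)d^{\kappa k}$. For all sufficiently large $k$, $\Phi(k)\ge d^{\kappa k-1}/(2k+1)$.*

**Proof.** Put $m=k+s-r$, so that $k\le m\le2k$. Expanding the factorials gives
$$d^{\,s}d^{\,k-r}=d^{\,m},\qquad d^{\,s}\rho(r,s)=d^{\,s}\binom ms\Big/\binom mk. \tag{5}$$
We shall use the identity $\sum_j d^{\,j}\binom mj=(d+1)^m$ and the standard estimate
$$\frac{2^{mh(k/m)}}{m+1}\le\binom mk\le2^{mh(k/m)}.$$
Let $\xi=1+1/d$. Then
$$h(1/\xi)=\log(d+1)-\frac{\log d}{\xi}>h(1/\kappa).$$
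Since $h$ decreases on $[1/2,1]$, it follows that $\kappa<\xi\le3/2$.

For the upper bound we distinguish three cases.

*Case 1:* $m\le\kappa k$. The first quantity in (5) is at most $d^{\kappa k}$.

*Case 2:* $m\ge\xi k$. For $j\le k-1$ we have $d(m-j)\ge j+1$. So $d^{\,j}\binom mj$ is nondecreasing for $0\le j\le k$, and the second quantity in (5) is at most $d^k$.

*Case 3:* $\kappa k<m<\xi k$. The second quantity in (5) is at most $(m+1)2^{k\chi(m/k)}$, where
$$\chi(x)=x\log(d+1)-xh(1/x).$$
The function $xh(1/x)=x\log x-(x-1)\log(x-1)$ is concave, so $\chi$ is convex. Also $\chi(\kappa)=\kappa\log d$ by (2), and $\chi(\xi)=\log d$. Hence $\chi(m/k)\le\kappa\log d$, as required.

For the lower bound, take $m=\lfloor\kappa k\rfloor$ and $s=\lfloor(m+1)/\xi\rfloor$. This $s$ is the index of a largest term of $\sum_jd^{\,j}\binom mj$, so
$$d^{\,s}\binom ms\ge\frac{(d+1)^m}{m+1}.$$
As $k\to\infty$, $s/k$ tends to $\kappa/\xi\in(2/3,1)$, while $0\le m-k<k/2$. Thus $r=k+s-m$ satisfies $0\le r\le s\le k$ for large $k$. Since $k/m\ge1/\kappa>1/2$, we have $\binom mk\le2^{mh(1/\kappa)}=\xi^m$. Both quantities in (5) are therefore at least $d^m/(m+1)\ge d^{\kappa k-1}/(2k+1)$. □

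To treat variables with different numbers of values, we give a set $X$ the *weight* $w(X)=\log_d\|X\|$. Weight is additive over disjoint sets, and every variable has weight at least 1.

**Branching nesting (BN) algorithm**

*Input:* A nonempty set $A$ and a family $\boldsymbol F$ of subsets of $A$.

*Output:* A nesting of $\boldsymbol F$ in $A$.

*Step 1.* Put $k=\lceil w(A)\rceil$ and $J=2(k+1)^2$. For $0\le r\le k$, let $\boldsymbol F_r=\{X\in\boldsymbol F:\lceil w(X)\rceil=r\}$.

*Step 2.* For each $r$, take $J$ independent random trees with levels $k,k-1,\dots,r$, defined as follows. Let $\ell_s$ be the least power of 2 that is at least $\rho(r,s)$. The root is at level $k$ and has label $A$. A node at level $s>r$ with label $Y$ has $b_s=\ell_{s-1}/\ell_s$ children, which are labelled independently:

- if $w(Y)\le s$, the child has label $Y$;
- otherwise the child has label $Y\setminus\{a\}$, where $a\in Y$ is drawn with probability $w(a)/w(Y)$.

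*Step 3.* For each $r$ and each $X\in\boldsymbol F_r$, search the $J$ trees belonging to $r$ for a node at level $r$ whose label contains $X$. Attach to this node a leaf labelled $X$. If some search fails, return to Step 2.

*Step 4.* Identify all the roots, and delete every other node that does not lie on a path from the root to an attached leaf.

Since $\rho(r,k)=1$ and $\rho(r,s)$ is nonincreasing in $s$, each $b_s$ is a positive integer, and each tree has $\ell_s$ nodes at level $s$. By induction from the root, a label at level $s$ has weight at most $s+1$. The trees of Step 2 are never built in full: a node is generated only when a search first inspects it.

**Lemma 3.** *The BN algorithm stops with probability 1 and returns a nesting of cost*
$$O\bigl(k^5\,\|A\|^{\kappa-1}(\|A\|+\|\boldsymbol F\|)\bigr).$$
*The expected number of node inspections is $O(k^3|\boldsymbol F|)$.*

**Proof.** *Success of the searches.* Fix $r$ and $X\in\boldsymbol F_r$. Suppose that a node at level $s>r$ has label $Y\supseteq X$. A child can lose a variable of $X$ only if $w(Y)>s$, and then it does so with probability $w(X)/w(Y)\le r/s$. So the label of each child contains $X$ with probability at least
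$$\theta_s=\frac{s-r}{s}=\frac{\rho(r,s)}{\rho(r,s-1)}.$$

Define numbers $\pi_s$ by
$$\pi_r=1,\qquad \frac1{\pi_s}=1+\frac1{b_s\theta_s\pi_{s-1}}\quad(r<s\le k).$$
Call a node *successful* if its subtree has a node at level $r$ whose label contains $X$. We claim that a node at level $s$, given any label containing $X$, is successful with probability at least $\pi_s$. This is clear for $s=r$. For $s>r$, the children are successful independently, each with probability at least $x=\theta_s\pi_{s-1}$. They all fail with probability at most
$$(1-x)^{b_s}\le\frac1{1+b_sx}=1-\pi_s,$$
which proves the claim.

Put $\eta_s=\ell_s/\rho(r,s)\in[1,2)$. Then $b_s\theta_s=\eta_{s-1}/\eta_s$, and hence
$$\frac1{\eta_s\pi_s}=\frac1{\eta_s}+\frac1{\eta_{s-1}\pi_{s-1}}=\sum_{j=r}^s\frac1{\eta_j}\le k+1.$$
It follows that
$$\pi_s\ge\frac1{2k+2}\qquad(r\le s\le k). \tag{6}$$
The search for $X$ therefore fails with probability at most $(1-1/(2k+2))^J\le e^{-(k+1)}$. As $|\boldsymbol F|\le2^{|A|}\le2^k$, Step 3 succeeds with probability greater than $1/2$.

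*Cost.* For $X\in\boldsymbol F_r$ we have $\|X\|>d^{\,r-1}$, so the arc entering its leaf costs at most $d^{\,r+1}<d^2\|X\|$. These arcs cost at most $d^2\|\boldsymbol F\|$ in all.

Put $\lambda=1+\|\boldsymbol F\|/d^k$. Then $|\boldsymbol F_r|\le d^{\,1-r}\|\boldsymbol F\|\le d\lambda\,d^{\,k-r}$. For $r\le s<k$, the number of nodes left at level $s$ in the trees belonging to $r$ is at most
$$\min\{|\boldsymbol F_r|,\,2J\rho(r,s)\}\le dJ\lambda\min\{d^{\,k-r},\rho(r,s)\}. \tag{7}$$
The arc entering such a node costs at most $d^{\,s+2}$. There are at most $k^2$ pairs $(r,s)$ with $0\le r\le s<k$, so the total cost is at most
$$d^2\|\boldsymbol F\|+d^3k^2J\lambda\,\Phi(k).$$
The stated bound follows from Lemma 2 and the inequality $d^k<d\|A\|$.

*Inspections.* Search the $J$ trees in turn, depth first. Enter only nodes whose labels contain $X$, and stop at the first such node at level $r$. When a node is entered, its subtree depends on what this search has seen only through its label. By (6), the search ends within that subtree with conditional probability at least $1/(2k+2)$. So the expected number of nodes entered at each level is at most $2k+2$. Each has at most $2/\theta_s\le2k$ children. One search thus inspects $O(k^3)$ nodes on average, and the expected number of executions of Step 3 is less than 2. □

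A *branching propagation tree* is a nested propagation tree whose nestings are the simplified outputs of the BN algorithm.

**Theorem 2.** *Let $\boldsymbol K$ be an acyclic cover of $\boldsymbol H$, and let every variable have at least $d$ values. On a branching propagation tree, and for the ordering of $\boldsymbol H$ given by its tour, the NP algorithm performs each IPF cycle exactly with*
$$O\bigl(N\,W^{\kappa_d-1}\log^5W\bigr)$$
*arithmetic operations and $O(N)$ stored table entries. In particular, $O(N^{\kappa_d}\log^5N)$ operations suffice.*

*Given a junction tree of $\boldsymbol K$ and the assignment of the edges of $\boldsymbol H$ to its nodes, the tree can be constructed in expected time $N(\log W)^{O(1)}$, up to a constant factor, when logarithms, real arithmetic and random draws have unit cost.*

**Proof.** Apply Lemma 3 to each pair $(A,\boldsymbol F_A)$. Here $\|A\|\le W$ and $k=O(\log W)$. By (3) and (4),
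$$c(\mathscr N)=O\bigl(N\,W^{\kappa-1}\log^5W\bigr).$$
Theorem 1 now gives correctness and the bounds on operations and storage. In the construction, generating or inspecting a node takes time polynomial in $k$, and $\sum_A(1+|\boldsymbol F_A|)\le2N$ by (3). The last assertion follows from Lemma 3. □

Randomness affects only the time of the construction. Every tree that is returned satisfies the bound, and the same tree serves for all cycles and all databases with scheme $\boldsymbol H$.

**Remark 1.** One may use the flat nesting wherever it is cheaper. If $\boldsymbol K$ is reduced, each child $C$ of $A$ contains a variable outside $A$, so some edge of $\boldsymbol H$ is assigned within the subtree of $C$. Hence $|\boldsymbol F_A|\le n$, and (4) gives $c(\mathscr N)\le(n+1)\|\boldsymbol K\|$. With this choice, the NP algorithm keeps the bound of Theorem 2 and never uses more than a constant times the operations of the FP algorithm.

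**Example 1** (*continued*). Here $d=2$ and $\boldsymbol F=\boldsymbol F_r$. The ratio of $2^s\rho(r,s)$ to $2^{s-1}\rho(r,s-1)$ is $2(s-r)/s$, which increases with $s$. So $2^s\rho(r,s)$ is largest at $s=r$ or $s=k$, where it equals $\|\boldsymbol H\|$ or $\|\boldsymbol K\|$. By the left-hand side of (7), each level costs $O(JN)$. For every $r$, a cycle therefore takes $O(N\log^3N)$ operations.

## 5. On-line implementations

Fix $\boldsymbol H$ and an ordering $E_1,\dots,E_n$. An *on-line implementation* of a cycle is a terminating program that uses real constants, the operations $+,-,\times,\div$, and sign tests, and that behaves as follows.

1. It reads a strictly positive distribution $P_0$ from the log–linear model generated by $\boldsymbol H$, that is, a product of functions on edges of $\boldsymbol H$. It may preprocess $P_0$ free of charge.
2. For $i=1,\dots,n$, it outputs the marginal $P_{i-1}^{\downarrow E_i}$ needed in (1), and only then reads $p_{E_i}$.

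It must be correct for every such $P_0$ and for all strictly positive distributions $p_{E_i}$, consistent or not. Its *cost* is the largest number of arithmetic operations performed after preprocessing. Storage is unrestricted.

The Markovian and fast propagation algorithms, the schedule of Teh and Welling, block partitioning and the NP algorithm all fit this description. Each has the current marginal on $E_i$ in hand before it uses $p_{E_i}$, and none relies on consistency to carry out (1).

**Lemma 4.** *Let $B$ be an edge of $\boldsymbol H$. Let $\mathcal I$ be a family of disjoint intervals of $\{1,\dots,n\}$, each with at least two elements, and put $U_I=\bigcup_{i\in I}E_i$. Every on-line implementation has cost at least*
$$\frac12\sum_{I\in\mathcal I}\|U_I\cap B\|-4\|\boldsymbol H\|.$$
*The same holds with $B=V$ for an implementation that accepts every strictly positive $P_0$.*

**Proof.** Let $f$ be a positive function on $B$, and let $g_i$ be a positive function on $E_i$ for each $i$. Regard $Q_i=fg_1\cdots g_i$ as a function on $V$, and let $Z_i$ be the sum of its entries.

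We embed the implementation in a program with inputs $f,g_1,\dots,g_n$. During preprocessing, this program forms $Z_0$ and $P_0=Q_0/Z_0$. When the implementation outputs $P_{i-1}^{\downarrow E_i}$, the program computes
$$M_i=Z_{i-1}P_{i-1}^{\downarrow E_i}.$$
It then reads $g_i$, forms $M_ig_i$, obtains $Z_i$ as the sum of this table, and supplies $p_{E_i}=M_ig_i/Z_i$. By (1) and induction,
$$P_i=Q_i/Z_i,\qquad M_i=Q_{i-1}^{\downarrow E_i}.$$
At most $4\|\boldsymbol H\|$ operations have been added after preprocessing.

There are countably many execution paths, so one of them is followed by a set of inputs of positive Lebesgue measure. Along this path every value is a rational function of the input entries. The formulae for the $M_i$ hold on a set of positive measure, and hence identically. We fix this path and treat the input entries as indeterminates.

Take $I=\{i,\dots,j\}\in\mathcal I$ and write $U=U_I$. Let $c_I$ be the number of operations from the reading of $g_i$ to the completion of $M_j$. These stretches of the computation are disjoint for different intervals, so it suffices to prove that $2c_I\ge\|U\cap B\|$.

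Let $L$ be the field generated over $\mathbb R$ by the entries of $f,g_1,\dots,g_{i-1}$. Let $L_0\subseteq L$ be the field generated over $\mathbb R$ by those operands of the $c_I$ operations that were available before $g_i$ was read. It has at most $2c_I$ generators, so its transcendence degree over $\mathbb R$ is at most $2c_I$.

Each entry of $M_j$ is computed within the stretch, and is therefore a rational function of the entries of $g_i,\dots,g_{j-1}$ with coefficients in $L_0$. It is also a polynomial in these entries with coefficients in $L$:
$$M_j(\mathbf e)=\sum_{\mathbf u:\ \mathbf u_{E_j}=\mathbf e}Q_{i-1}^{\downarrow U}(\mathbf u)\,g_i(\mathbf u_{E_i})\cdots g_{j-1}(\mathbf u_{E_{j-1}}), \tag{8}$$
where $\mathbf u$ runs over states of $U$ and subscripts denote projections.

The coefficients of (8) must lie in $L_0$. To see this, write $M_j(\mathbf e)S=R$, where $R$ and $S\ne0$ are polynomials over $L_0$. Apply an $L_0$-linear projection of $L$ onto $L_0$ to every coefficient. This gives $M'S=R$ with $M'$ a polynomial over $L_0$, and so $M_j(\mathbf e)=M'$.

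Since $U=E_i\cup\dots\cup E_j$, different states in the sum (8) give different monomials. Letting $\mathbf e$ vary, we find that $L_0$ contains every entry of $Q_{i-1}^{\downarrow U}$, and hence every entry of $Q_{i-1}^{\downarrow U\cap B}$. The latter entries are algebraically independent over $\mathbb R$: when all the $g$'s are set to 1, they become positive multiples of sums of disjoint nonempty sets of entries of $f$. Therefore $2c_I\ge\|U\cap B\|$. □

**Theorem 3.** *For every $d\ge2$ and all sufficiently large $k$, there is a cyclic, reduced hypergraph $\boldsymbol H$ on $k+1$ variables, each with $d$ values, with the following properties.*

(i) *Every two variables share an edge, and the cover $\boldsymbol K=\{V\}$ gives $N=\Theta(d^k)$.*

(ii) *For every ordering of $\boldsymbol H$, every on-line implementation of a cycle has cost $\Omega(N^{\kappa_d}/\log^2N)$.*

**Proof.** Choose $r$ and $s$ attaining $\Phi(k)$. Write $\rho=\rho(r,s)$ and put
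$$\nu=\bigl\lfloor\min\{d^{\,k-r},\rho\}\bigr\rfloor=\lfloor\Phi(k)/d^{\,s}\rfloor.$$
By Lemma 2, $\nu\ge k+1$ for large $k$. In particular $0<r<k$, since otherwise $\rho=1$. Also $\nu\le\rho\le\binom kr$.

Let $B$ be a set of $k$ variables, and draw $r$-subsets $X_1,\dots,X_\nu$ of $B$ uniformly without replacement. Any specified $k+1$ of them lie in a specified $s$-subset with probability at most $\rho^{-(k+1)}$. The probability that some $s$-subset contains $k+1$ of them is therefore at most
$$2^k\binom{\nu}{k+1}\rho^{-(k+1)}\le\frac{2^k}{(k+1)!}<1.$$
We may thus fix the $X_i$ so that the union of any $k+1$ of them has more than $s$ elements.

Let $z$ be a further variable. The edges of $\boldsymbol H$ are the set $B$, the sets $X_i\cup\{z\}$, and the pairs $\{a,z\}$ for those $a\in B$ that lie in no $X_i$. This hypergraph is reduced. Every two variables share an edge but $V=B\cup\{z\}$ is not an edge, so it is cyclic. Moreover
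$$\|\boldsymbol H\|\le d^k+\nu d^{\,r+1}+kd^2\le d^k+d^{k+1}+kd^2,$$
which proves (i).

Any ordering contains $\lfloor\nu/(k+1)\rfloor$ disjoint intervals $I$, each including $k+1$ of the edges $X_i\cup\{z\}$. For each of them, $\|U_I\cap B\|\ge d^{\,s+1}$. By Lemma 4, the cost is at least
$$\frac12\Bigl\lfloor\frac{\nu}{k+1}\Bigr\rfloor d^{\,s+1}-O(d^k)=\Omega\bigl(\Phi(k)/k\bigr)-O(d^k).$$
By Lemma 2, this is $\Omega(d^{\kappa k}/k^2)$. □

By (i), these hypergraphs have no separators, and each of their acyclic covers contains $V$. Neither a preliminary decomposition nor a different cover would help.

When the whole joint table is stored, Lemma 4 also gives a comparison for each individual ordering.

**Corollary 1.** *Let $\boldsymbol H$ be reduced, with $n\ge2$ edges, and let $\boldsymbol K=\{V\}$. Fix any ordering of $\boldsymbol H$. Let $C$ be the cost of an on-line implementation for this ordering that accepts every strictly positive $P_0$. Then some nested propagation tree gives the same ordering and has cost at most $4\lceil\log n\rceil\,(C+4\|\boldsymbol H\|)$.*

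**Proof.** Halve the interval $\{1,\dots,n\}$ repeatedly until singletons remain, and label each interval $I$ by $U_I$. This is a nesting of $\boldsymbol H$ in $V$, and its left-to-right tour meets the edges in the prescribed order. Since $\boldsymbol H$ is reduced, simplification keeps the leaves and their order.

An internal node $I$ has two outgoing arcs, of total cost $2\|U_I\|$. The internal nodes at one depth are disjoint intervals with at least two elements. By Lemma 4 with $B=V$, their arcs cost at most $4(C+4\|\boldsymbol H\|)$. There are $\lceil\log n\rceil$ such depths. □

## 6. Closing remarks

For variables with at least $d$ values, the implementation by branching propagation trees has two properties:

1. for an ordering that it selects, it reproduces the IPF approximations exactly, with $O(N^{\kappa_d}\log^5N)$ operations per cycle and $O(N)$ stored table entries;
2. as a worst-case function of $N$, this number of operations is optimal among on-line implementations up to a factor $O(\log^7N)$.

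These results concern the cost of one cycle in exact arithmetic. They do not bound the number of cycles, which may depend on the ordering. The factor $\log^5W$ in Theorem 2 has not been optimised, and for small tables the flat nesting or the nesting of Lemma 1 may be cheaper. The costs can be compared in the initial phase, before any data are read.

Theorem 3 does not cover algorithms that read all the targets in advance, exploit their consistency, or handle only special starting distributions. We leave open whether such an algorithm can perform every cycle with a smaller exponent.
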